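# Fast rates for degenerate sparse problems under a restricted Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization with i.i.d. losses in an $\ell_1$-ball. Gaillard and Wintenberger obtained fast rates under a Łojasiewicz inequality with exponent $\beta\in[0,1]$. They assume bounded gradients, a form of exp-concavity, and that every optimum is $d_0$-sparse. We give a one-pass algorithm whose risk is controlled, for any convex problem, by a single modulus of the risk. Under a restricted Łojasiewicz inequality with constant $\Gamma$, it adaptively reaches the rate $(\Gamma^2(\ln d+\ln\ln T)/T)^{1/(2-\beta)}$ for every $\beta\in[0,2)$. The factor $\Gamma^2$ is at most linear in $d_0$, including on the boundary of the ball, where the earlier bound is quadratic. It can remain bounded when some optima are fully dense. Exp-concavity is not needed, the gradient coordinates need only two moments, and the radius of the ball may be infinite. Lower bounds show that these rates are optimal up to the form of the logarithmic factor, and that one sparse optimum alone does not allow any fast rate.

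## 1. Introduction

Let $\ell_1,\ell_2,\dots$ be i.i.d. integrable convex functions on $\mathbb R^d$, with measurable subgradients $\nabla\ell_t$. Let $\mathcal B_U=\{\theta:\|\theta\|_1\le U\}$, where $0<U\le\infty$. At round $t$, a learner who has seen $\ell_1,\dots,\ell_{t-1}$ chooses $\hat\theta_{t-1}\in\mathcal B_U$. We write $F=\mathbb E[\ell_t]$ and assume that the set $\Theta^*$ of its minimizers over $\mathcal B_U$ is not empty. The excess risk and its average are
$$
\mathcal E(\theta)=F(\theta)-\min_{\mathcal B_U}F,\qquad R_T=\frac1T\sum_{t=1}^T\mathcal E(\hat\theta_{t-1}).
$$

Our starting point is Theorem 3.4 of Gaillard and Wintenberger [12]. It concerns $U=1$ and has three assumptions:

- **(A1)** $\|\nabla\ell_t(\theta)\|_\infty\le G$ on the ball, almost surely.
- **(A2)** The losses satisfy a weak exp-concavity inequality with parameters $\alpha$ and $\beta$.
- **(A3)** For each $\theta$ in the ball, some $\theta^*\in\Theta^*$ satisfies $\mu\|\theta-\theta^*\|_2^2\le\mathcal E(\theta)^\beta$.

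If $\beta\in[0,1]$ and $\Theta^*\subseteq\mathcal B_{1-\gamma}$, their algorithm SABOA satisfies, with probability $1-e^{-x}$,
$$
R_T\lesssim\left(\frac{\ln d+\ln\ln(GT)+x}{T}\left(\frac1\alpha+\frac{G^2}{\mu}\Big(d_0^2\wedge\frac{d_0}{\gamma^2}\Big)\right)\right)^{\frac1{2-\beta}},\qquad d_0=\max_{\theta^*\in\Theta^*}\|\theta^*\|_0. \tag{1}
$$
The Łojasiewicz inequality (A3) allows several optima, and so covers collinear designs. However, $d_0$ is then the size of the largest optimal support. Duplicating the features of a 1-sparse problem can make $d_0$ equal to the dimension. Moreover, (1) is quadratic in $d_0$ whenever the constraint is active. We address both limitations.

**Related work.** For quadratic growth ($\beta=1$) around a single $s$-sparse optimum, the rate $s\ln d/T$ is known [1, 11, 23], and [1] also treats approximate sparsity. Later multistage methods exploit smoothness [14, 15, 16] or allow dependent data [9]. The closest to ours are [1] and [14]. They solve a sequence of $\ell_1$-penalized problems under restricted curvature conditions related to those of the Lasso [4, 24]. Their schedules are set from the sparsity and the curvature, and their proofs shrink a ball around one fixed optimum.

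General growth exponents are treated without sparsity in [3, 17, 19, 21]. The adaptive methods there lose powers of $\ln T$, and they measure growth in the norm dual to that of the gradients. Under (A1) and (A3), this puts $d$ in place of $d_0$. To our knowledge, (1) is still the best published bound that combines sparsity, a general exponent and multiple optima.

**Contributions and outline of the paper.** Section 2 shows how to compute approximate stationary points of a convex function and how to certify them. Section 3 follows such points along the regularization path of the risk. We obtain:

- a risk bound at every round, valid without any growth or sparsity assumption (Theorem 3.2);
- adaptive fast rates for all $\beta\in[0,2)$, under a condition that is unaffected by duplicating features (Theorem 3.3);
- a version of (1) that is linear in $d_0$ and free of $\alpha$ and $\gamma$, together with its extension to approximately sparse optima (Corollary 3.4);
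- lower bounds for these rates, and a proof that the maximum defining $d_0$ cannot be turned into a minimum in Corollary 3.4 (Propositions 3.5 and 3.6).

The symbol $\lesssim_\beta$ hides a factor that depends only on $\beta$ and is bounded by a universal constant for $\beta\le1$. We set $0^0=1$, and $\operatorname{sign}$ acts coordinatewise with $\operatorname{sign}(0)=0$.

## 2. Approximate stationary points

We never use (A2), and we weaken (A1) as follows.

**(B1)** *Second moments.* There is a known $G>0$ such that $\mathbb E[(\nabla\ell_t(\theta))_i^2]\le G^2$ for all $\theta\in\mathcal B_U$ and all $i\le d$.

Since $\mathbb E[\nabla\ell_t(\theta)]$ is a subgradient of $F$, the risk is then $G$-Lipschitz on $\mathcal B_U$ for the $\ell_1$-norm.

### 2.1. Slow rate in a small ball

Our basic routine is the exponentiated gradient algorithm [18], run around a center $c$. Gradients are truncated in the spirit of [20], and the constraint is handled by the reduction of [6]. Let $\mathcal W$ be the set of the $2d$ signed canonical vectors.

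> **Algorithm 1: Local exponentiated gradient**
>
> **Inputs:** center $c\in\mathcal B_U$, radius $r$, random maps $g_1,\dots,g_n:\mathcal B_U\to\mathbb R^d$, and $M,a>0$.
>
> **Initialization:** $B=M\sqrt{n/a}$, and $p_1$ is uniform on $\mathcal W$.
>
> For $t=1,\dots,n$:
> - Set $y_t=c+r\sum_{w\in\mathcal W}p_t(w)w$.
> - If $\|y_t\|_1\le U$, set $\theta_t=y_t$ and $s_t=0$. Otherwise set $\theta_t=Uy_t/\|y_t\|_1$ and $s_t=\operatorname{sign}(y_t)$.
> - Clip each coordinate of $g_t(\theta_t)$ to $[-B,B]$, add $Ms_t$, and call the result $z_t$.
> - Update $p_{t+1}(w)\propto p_t(w)\exp(-z_t^\top w/(2B))$.
>
> **Output:** $\theta(r)=\frac1n\sum_{t=1}^n\theta_t$.

**Lemma 2.1.** *Let $P$ be convex on $\mathcal B_U$, and let $g_1,\dots,g_n$ be independent. Assume that, for every $\theta\in\mathcal B_U$, the mean $\mathbb E[g_t(\theta)]$ is a subgradient of $P$ at $\theta$ and $\max_i\mathbb E[g_t(\theta)_i^2]\le M^2$. If $\ln(2d)<a\le n$ and $\rho\ge15M\sqrt{a/n}$, then with probability at least $1-2de^{-a}$,*
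$$
P(\theta(r))\le\min\{P(v):v\in\mathcal B_U,\ \|v-c\|_1\le r\}+\rho r. \tag{2}
$$

The proof is in Appendix B.1.

### 2.2. A proximal step that selects its radius

When the optima form a large set, an $\ell_1$ penalty can move the iterates a long way along that set. We therefore do not track the distance to any optimum. We track the following property, a relaxed form of the conclusion of Ekeland's principle [8].

**Definition 2.1.** A point $c\in\mathcal B_U$ is *$(\sigma,b)$-stationary* for $\Psi$ if
$$
\Psi(c)\le\Psi(v)+\sigma\|v-c\|_1+b\qquad\text{for all }v\in\mathcal B_U.
$$
We call $\sigma$ the slope and $b$ the slack.

The next lemma reduces the slack in exchange for a larger slope. The step it describes does not need to know the current slack.

**Lemma 2.2.** *Let $\Psi$ be convex, and let $c$ be $(\sigma-\delta,b)$-stationary for $\Psi$, where $\sigma\ge\delta\ge4\rho>0$. Let $\mathcal R$ be a set of consecutive powers of two, from $r_{\min}$ to $r_{\max}\ge4b/\delta$. Suppose that points $\theta(r)\in\mathcal B_U$, $r\in\mathcal R$, satisfy (2) with $P=\Psi+\sigma\|\cdot-c\|_1$. Then*
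$$
\hat r=\min\{r\in\mathcal R:\|\theta(r)-c\|_1\le r/2\}
$$
*exists, and $\theta(\hat r)$ is $\big(\sigma+2\rho,\ \rho\max\{8b/\delta,r_{\min}\}\big)$-stationary for $\Psi$.*

*Proof.* We compare with $v=c$ in (2), and then use the stationarity of $c$:
$$
\Psi(\theta(r))+\sigma\|\theta(r)-c\|_1\le\Psi(c)+\rho r\le\Psi(\theta(r))+(\sigma-\delta)\|\theta(r)-c\|_1+b+\rho r.
$$
Hence $\|\theta(r)-c\|_1\le b/\delta+r/4$, and every $r\ge4b/\delta$ passes the test. So $\hat r$ exists and $\hat r\le\max\{8b/\delta,r_{\min}\}$.

Let $c'=\theta(\hat r)$, $v\in\mathcal B_U$ and $L=\|v-c'\|_1$. If $L\le\hat r/2$, then $\|v-c\|_1\le\hat r$, so $P(c')\le P(v)+\rho\hat r$. If $L>\hat r/2$, the same inequality holds at $c'+\frac{\hat r}{2L}(v-c')$, and convexity gives $P(c')\le P(v)+2\rho L$. Since $\|v-c\|_1-\|c'-c\|_1\le L$, in both cases
$$
\Psi(c')\le\Psi(v)+(\sigma+2\rho)L+\rho\hat r.\qquad\square
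$$

Repeated proximal regularization was used to find near-stationary points in [2, 7, 10], with squared Euclidean penalties. Selecting a scale through a test on the displacement is close to the method of Carmon and Hinder [5].

## 3. Online optimization in the $\ell_1$-ball

### 3.1. From stationarity to excess risk

**Definition 3.1 (net distance and modulus).** For $u,\theta\in\mathbb R^d$, the *net distance* is
$$
\Xi(u,\theta)=\|u-\theta\|_1+2\big(\|u\|_1-\|\theta\|_1\big).
$$
For $\lambda>0$, the *modulus* of the risk is
$$
\omega(\lambda)=\sup\big\{\mathcal E(\theta):\ \theta\in\mathcal B_U,\ \ \mathcal E(\theta)\le\lambda\,\Xi(\theta^*,\theta)\text{ for all }\theta^*\in\Theta^*\big\}.
$$

The net distance is the length of the move from $\theta$ to $u$, minus twice the norm that the move saves. It can be negative. Additional optima only add constraints to the supremum, so dense optima are not harmful in themselves. Moduli of a similar kind, without a penalty, describe the local minimax complexity in [26].

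Let $U_*=\min_{\theta^*\in\Theta^*}\|\theta^*\|_1$. An optimum of norm $U_*$ satisfies the constraints, so $\omega\ge0$. The function $\omega$ is nondecreasing. The inequality $\Xi(u,\theta)\le3\|u\|_1-\|\theta\|_1$ gives
$$
\omega(\lambda)\le3\lambda U_*. \tag{3}
$$

**Lemma 3.1.** *If $c$ is $(\lambda,b/2)$-stationary for $F+2\lambda\|\cdot\|_1$, then $\mathcal E(c)\le\max\{b,\omega(2\lambda)\}$.*

*Proof.* Stationarity gives $\mathcal E(c)\le\lambda\Xi(\theta^*,c)+b/2$ for every $\theta^*\in\Theta^*$. If $\mathcal E(c)>b$, it follows that $\mathcal E(c)\le2\lambda\Xi(\theta^*,c)$ for every $\theta^*\in\Theta^*$. $\square$

### 3.2. Risk bound for an arbitrary convex risk

Algorithm 2 works in sessions of doubling length. Each session starts with a penalty so large that $0$ is the exact solution. It then lowers the penalty to the noise level, as in homotopy methods for the Lasso [25].

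> **Algorithm 2: Continuation with certified proximal steps**
>
> **Parameters:** $G,x>0$. **Initialization:** $\bar\theta^{(0)}=0$.
>
> For each session $j\ge1$, made of the $N=2^{j-1}$ rounds $2^{j-1}\le t<2^j$:
>
> 1. Predict $\bar\theta^{(j-1)}$ throughout the session.
> 2. Set $a=x+\ln(16dj^5)$, $\ \lambda=2^{12}G\sqrt{a/N}$, $\ \lambda_k=4^k\lambda$ and $\sigma_k=\frac34\,2^k\lambda$.
> 3. Let $K$ be the smallest integer $k\ge0$ with $2\lambda_k\ge G$, and set $c_K=0$.
> 4. For $k=K-1,\dots,0$, take the next $n_k=N2^{-k-1}$ losses of the session.
>    - On these losses, run Algorithm 1 in parallel for all radii $r\in\{2^i:-j^2\le i\le2j\}$. Use the center $c_{k+1}$, the parameters $M=3G$ and $a$, and
>    $$g_t(\theta)=\nabla\ell_t(\theta)+2\lambda_k\operatorname{sign}(\theta)+\sigma_k\operatorname{sign}(\theta-c_{k+1}).$$
>    - Set $c_k=\theta(r)$ for the smallest $r$ with $\|\theta(r)-c_{k+1}\|_1\le r/2$. If there is none, set $c_k=c_{k+1}$.
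> 5. Set $\bar\theta^{(j)}=c_0$.

Round $t$ requires $O(\ln^2(2t))$ subgradients of $\ell_t$ and $O(d\ln^2(2t))$ operations. No loss is stored. Define
$$
a_t=x+\ln(16d)+5\ln\log_2(2t),\qquad \tau_t=2^{14}G\sqrt{a_t/t},\qquad \zeta_t=2^{-\lfloor\log_2t\rfloor^2}.
$$
The remainder $\zeta_t$ decreases faster than any power of $t$, and $\sum_t\zeta_t<3$.

**Theorem 3.2.** *Assume (B1). With probability at least $1-e^{-x}$, Algorithm 2 satisfies, at all rounds $t\ge U_*$,*
$$
\mathcal E(\hat\theta_{t-1})\le\max_{k\ge0}\ 2^{-k(k-1)/4}\,\omega(4^k\tau_t)+G\zeta_t.
$$

*Sketch of proof.* The full argument is in Appendix B.2. We keep $c_k$ stationary for $F+2\lambda_k\|\cdot\|_1$ with slope $2^k\lambda$. Dividing the penalty by four also divides this slope by four, and adds a slack that Lemma 3.1 controls through $\omega$. The target slope is divided only by two. The difference leaves room to apply Lemma 2.2, which contracts the slack by a factor of order $2^{-k/2}$. The product of these factors gives the weights in the theorem. $\square$

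These weights decay faster than any geometric sequence. This is what lets one schedule adapt to every polynomial modulus without losing a power of $\ln t$.

### 3.3. Fast rates under a restricted Łojasiewicz inequality

**The assumption.** We replace the Euclidean distance in (A3) with the net distance.

**(B2)** *Restricted Łojasiewicz inequality.* There are $\beta\in[0,2)$ and $\Gamma\ge0$ such that, for each $\theta\in\mathcal B_U$, some $\theta^*\in\Theta^*$ satisfies
$$
\Xi(\theta^*,\theta)\le\Gamma\,\mathcal E(\theta)^{\beta/2}.
$$

This always holds with $\beta=0$ and $\Gamma=3U_*$. Appendix A proves three further facts:

- (A3) implies (B2) with $\Gamma^2=9d_0/\mu$, wherever the optima lie in the ball.
- A Lasso compatibility condition at one sparse optimum also implies (B2).
- Duplicating features preserves (B2), with the same $\beta$ and $\Gamma$.

**Risk bounds.** For $U=1$, the restriction $t\ge U_*$ below is void.

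**Theorem 3.3.** *Assume (B1) and (B2). With probability at least $1-e^{-x}$, Algorithm 2 satisfies, at all rounds $t\ge U_*$,*
$$
\mathcal E(\hat\theta_{t-1})\lesssim_\beta\left(\frac{G^2\Gamma^2a_t}{t}\right)^{\frac1{2-\beta}}+G\zeta_t.
$$

*Proof.* Any $\theta$ in the definition of $\omega(\lambda)$ satisfies $\mathcal E(\theta)\le\lambda\Gamma\mathcal E(\theta)^{\beta/2}$. Hence $\omega(\lambda)\le(\lambda\Gamma)^{2/(2-\beta)}$. We conclude by Theorem 3.2, since $\max_k2^{4k/(2-\beta)-k(k-1)/4}$ is finite and nondecreasing in $\beta$. $\square$

For $q\in[0,1)$, let $d_q=\sup_{\theta^*\in\Theta^*}\sum_{i:\theta_i^*\ne0}|\theta^*_i|^q$. At $q=0$ this is the $d_0$ of (1).

**Corollary 3.4.** *Let $U=1$. Assume (B1), and (A3) with some $\beta\in[0,2)$. With probability at least $1-e^{-x}$, for all $t\ge1$ and all $q\in[0,1)$,*
$$
\mathcal E(\hat\theta_{t-1})\lesssim_\beta\left(\frac{d_q}{\mu^{1-q}}\Big(\frac{G^2a_t}{t}\Big)^{1-\frac q2}\right)^{\frac1{2-q-\beta(1-q)}}+G\zeta_t. \tag{4}
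$$
*In particular, for all $T\ge1$,*
$$
R_T\lesssim_\beta\Big(\frac{G^2d_0\,a_T}{\mu}\Big)^{\frac1{2-\beta}}\ \frac1T\sum_{t=1}^Tt^{-\frac1{2-\beta}}+\frac GT. \tag{5}
$$

*Proof.* By (A3) and Lemma A.1, (B2) holds with exponent $\beta'=2\beta(1-q)/(2-q)\le\beta$ and constant $\Gamma=3(d_q\mu^{q-1})^{1/(2-q)}$. Theorem 3.3 then gives (4) on the event of Theorem 3.2, which does not depend on $q$. Averaging (4) at $q=0$ gives (5). $\square$

*Comparison with (1).* The factor $\frac1\alpha+\frac{G^2}{\mu}(d_0^2\wedge d_0/\gamma^2)$ becomes $G^2d_0/\mu$. For fixed $\beta$, the average in (5) is of order $T^{-1/(2-\beta)}$ if $\beta<1$, of order $(\ln T)/T$ if $\beta=1$, and of order $1/T$ if $\beta>1$. The logarithm at $\beta=1$ is unavoidable for the average risk [13]. It is not displayed in (1), but it also arises when the sessions are summed at the end of the proof in [12].

*Collinear designs.* Take a strongly convex risk with a 1-sparse minimizer in the interior of the ball, and duplicate every feature. Some optima now have full support, so (1) is at least linear in the dimension. Mass can also be moved between the two active copies at no cost, so the compatibility constant vanishes at every optimum. By Lemma A.2, Theorem 3.3 still gives the rate $G^2a_t/(\mu t)$.

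*Unknown radius.* The choice of the radius is left open in [12]. When (B1) holds on all of $\mathbb R^d$, one can take $U=\infty$. This is the case for the logistic, hinge, Huber and quantile losses with square-integrable features. Assumption (B2) then concerns only the points with $\|\theta\|_1<3U_*$, since every other point has a nonpositive net distance to an optimum of least norm.

*What the algorithm needs.* It does not use $\beta$, $\Gamma$, $\mu$, $q$, $d_q$ or $U_*$. It asks more than SABOA in two respects: the confidence level $x$ is an input, and each observed loss is differentiated at several points other than the prediction. The numerical constants are large and have not been optimized.

### 3.4. Lower bounds

Here $U=1$. An estimator is any $\mathcal B_1$-valued, possibly randomized, function of $T$ fully observed losses. The proofs are in Appendices B.3 and B.4.

**Proposition 3.5.** *Let $\beta\in(0,2)$ and $0<80\mu\le G^\beta$. Let $s\ge1$ be an integer with $m=\lfloor d/s\rfloor\ge64$. Set*
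$$
\kappa=G\sqrt{\frac{\ln m}{48T}},\qquad\varepsilon=\Big(\frac{s\kappa^2}{32\mu}\Big)^{\frac1{2-\beta}},
$$
*and let $T$ be large enough that $4\kappa\sqrt s\le G$ and $2\varepsilon\le\kappa$. For every estimator $\hat\theta$, there is a law satisfying (A1) and (A3), with a unique and $s$-sparse optimum, under which $\mathbb P(\mathcal E(\hat\theta)\ge\varepsilon/2)\ge1/4$. For this law and every $q\in[0,1)$,*
$$
\varepsilon=\left(\frac{d_q\,(\kappa/2)^{2-q}}{(8\mu)^{1-q}}\right)^{\frac1{2-q-\beta(1-q)}}. \tag{6}
$$

So the main term of (4) is attained on these instances, up to a factor depending on $\beta$ and the replacement of $a_T$ by $\ln(d/s)$. At $\beta=1$ the rate is the classical one over $\ell_q$-balls [22].

One might hope to replace $d_0$ with the size of the smallest optimal support. Under (A1) and (A3) alone, this is impossible.

**Proposition 3.6.** *Let $T\ge1$ and $d=\lceil3\sqrt T\rceil+1$. For every estimator $\hat\theta$, there is a law satisfying (A1) with $G=8$ and (A3) with $\beta=\mu=1$, whose risk has a 1-sparse optimum, and under which*
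$$
\mathbb P\Big(\mathcal E(\hat\theta)\ge\frac1{32\sqrt T}\Big)\ge\frac14.
$$

## Conclusion

Following approximate stationary points along the regularization path gives a risk bound for every i.i.d. convex problem satisfying (B1). Under a Łojasiewicz inequality, this bound has the optimal polynomial dependence on the sparsity and the horizon, and it remains valid for degenerate solution sets. We have not closed the gap between $\ln d+\ln\ln T$ and $\ln(d/s)$. We also do not know whether the same bounds hold when only the gradient at the prediction is revealed.

## Appendix A. Properties of the net distance

**Lemma A.1.** *Let $u$ have support $S$, let $\Delta=\theta-u$, and let $q\in[0,1)$. Then*
$$
\Xi(u,\theta)\le3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1
\qquad\text{and}\qquad
\Xi(u,\theta)\le3\Big(\sum_{i\in S}|u_i|^q\Big)^{\frac1{2-q}}\|\Delta\|_2^{\frac{2(1-q)}{2-q}}.
$$

*Proof.* Coordinate $i$ contributes $|\Delta_i|+2|u_i|-2|\theta_i|$ to $\Xi(u,\theta)$. For $i\notin S$, this equals $-|\Delta_i|$. For $i\in S$, the triangle inequality bounds it by $3\min\{|\Delta_i|,|u_i|\}$. This proves the first bound. For the second, note that
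$$
\min\{|\Delta_i|,|u_i|\}\le|u_i|^{\frac q{2-q}}|\Delta_i|^{\frac{2(1-q)}{2-q}},
$$
and apply Hölder's inequality with exponents $2-q$ and $(2-q)/(1-q)$. $\square$

At $q=0$, the second bound shows that (A3) implies (B2) with $\Gamma^2=9d_0/\mu$.

The first bound shows that $\Xi(u,\theta)\le0$ outside the cone $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$. Suppose that one optimum $u$ satisfies the compatibility condition $\mu\|\Delta_S\|_1^2\le|S|\,\mathcal E(\theta)^\beta$ for all $\theta\in\mathcal B_U$ with $\Delta$ in this cone. Then (B2) holds with $\Gamma^2=9|S|/\mu$.

**Lemma A.2.** *Partition $d'$ coordinates into $d$ nonempty groups, and let $A:\mathbb R^{d'}\to\mathbb R^d$ sum the coordinates within each group. If the losses $\ell_t$ satisfy (B1) and (B2), then so do the losses $\ell_t\circ A$, with the same $U$, $G$, $\beta$ and $\Gamma$.*

*Proof.* The coordinates of the new subgradients are copies of the old ones, which gives (B1). The map $A$ sends the ball of radius $U$ onto the ball of radius $U$, so the minimal risk is unchanged.

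Let $\|\theta'\|_1\le U$ and $\theta=A\theta'$, and let $u$ be the optimum that (B2) associates with $\theta$. Write $\theta'_{(i)}$ for the block of $\theta'$ in group $i$. If $\theta_i\ne0$, set to zero the entries of this block whose sign is opposite to that of $\theta_i$, and scale the others down so that they sum to $\theta_i$. The result is $\theta_ip_i$ for some probability vector $p_i$. If $\theta_i=0$, take any probability vector $p_i$. In both cases,
$$
\|\theta'_{(i)}-\theta_ip_i\|_1=\|\theta'_{(i)}\|_1-|\theta_i|.
$$
Let $u'$ have blocks $u_ip_i$. Then $Au'=u$ and $\|u'\|_1=\|u\|_1$, so $u'$ is an optimum of the new problem. With $h=\|\theta'\|_1-\|\theta\|_1\ge0$,
$$
\Xi(u',\theta')\le\|u-\theta\|_1+h+2(\|u\|_1-\|\theta\|_1-h)\le\Xi(u,\theta).\qquad\square
$$

## Appendix B. Proofs

### B.1. Proof of Lemma 2.1

Let $v$ attain the minimum in (2), and let $\mathbb E_{t-1}$ be the expectation given $g_1,\dots,g_{t-1}$. Set
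$$
X_t=\frac{z_t^\top(y_t-v)}{r},\qquad V_t=\frac1{2B}\sum_{w\in\mathcal W}p_t(w)(z_t^\top w)^2,\qquad Y_t=V_t-X_t.
$$

*Step 1: linearization.* The vector $\bar g_t=\mathbb E_{t-1}[g_t(\theta_t)]$ is a subgradient of $P$ at $\theta_t$, and $\|\bar g_t\|_\infty\le M$. If $\|y_t\|_1>U$, then $\|\theta_t-y_t\|_1=\|y_t\|_1-U\le s_t^\top(y_t-v)$. Hence, in all cases,
$$
P(\theta_t)-P(v)\le\bar g_t^\top(\theta_t-v)\le(\bar g_t+Ms_t)^\top(y_t-v).
$$
Since $(|y|-B)_+\le y^2/(4B)$, clipping changes the mean of each coordinate by at most $M^2/(4B)$. As $\|y_t-v\|_1\le2r$, we obtain
$$
P(\theta_t)-P(v)\le r\Big(\mathbb E_{t-1}[X_t]+\frac{M^2}{2B}\Big). \tag{7}
$$

*Step 2: regret.* The condition $n\ge a$ gives $B\ge M$, so $\|z_t\|_\infty\le2B$. Let
$$
W_t=\frac1{2d}\sum_{w\in\mathcal W}\exp\Big(-\sum_{l\le t}\frac{z_l^\top w}{2B}\Big).
$$
The inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, gives
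$$
2B\ln(W_t/W_{t-1})\le-z_t^\top(y_t-c)/r+V_t.
$$
Since $(v-c)/r$ lies in the convex hull of $\mathcal W$,
$$
2B\ln W_n\ge-\sum_tz_t^\top(v-c)/r-2B\ln(2d).
$$
Combining the two bounds yields
$$
-\sum_tY_t\le2B\ln(2d). \tag{8}
$$

*Step 3: concentration.* We have $\mathbb E_{t-1}[z_{t,i}^2]\le4M^2$ for all $i$. Therefore $|X_t|\le4B$ and, by Minkowski's inequality, $\mathbb E_{t-1}[X_t^2]\le16M^2$. Also $0\le V_t\le2B$ and $\mathbb E_{t-1}[V_t]\le2M^2/B$, so $\mathbb E_{t-1}[V_t^2]\le4M^2$.

It follows that $|Y_t|\le6B$ and $\mathbb E_{t-1}[Y_t^2]\le36M^2$, which gives
$$
\mathbb E_{t-1}\big[e^{Y_t/(6B)}\big]\le\exp\Big(\frac{\mathbb E_{t-1}[Y_t]}{6B}+\frac{M^2}{B^2}\Big).
$$
By Markov's inequality, with probability at least $1-2de^{-a}$,
$$
\sum_t\big(Y_t-\mathbb E_{t-1}[Y_t]\big)\le\frac{6nM^2}{B}+6B\big(a-\ln(2d)\big).
$$
We add (8) and use $X_t=V_t-Y_t$ to get $\sum_t\mathbb E_{t-1}[X_t]\le8nM^2/B+6Ba$. By (7) and Jensen's inequality,
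$$
P(\theta(r))-P(v)\le r\Big(\frac{8.5M^2}{B}+\frac{6Ba}{n}\Big)=14.5\,Mr\sqrt{a/n}.\qquad\square
$$

### B.2. Proof of Theorem 3.2

*The good event.* Consider session $j$, and write $\Psi_k=F+2\lambda_k\|\cdot\|_1$. For $k<K$ we have $2\lambda_k<G$, that is, $N>2^{26}16^ka$. Hence $K\le j$, and $n_k$ is an integer larger than $a$. The batches fit in the session because $\sum_kn_k<N$.

Condition on the losses that precede stage $k$. The center $c_{k+1}$ is then fixed. The maps $g_t$ of this stage are independent, and their means are subgradients of $\Psi_k+\sigma_k\|\cdot-c_{k+1}\|_1$. Their coordinates have $L^2$-norm at most $G+2\lambda_k+\sigma_k\le3G$. Lemma 2.1 thus applies with
$$
\rho_k:=\frac{2^{k/2}\lambda}{64}\ \ge\ 45G\sqrt{a/n_k}.
$$
Each run fails with probability at most $2de^{-a}=e^{-x}/(8j^5)$. Session $j$ contains at most $j(j+1)^2\le4j^3$ runs, and $\sum_j1/(2j^2)<1$. So, with probability at least $1-e^{-x}$, every run of every session satisfies (2). We work on this event.

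At $t=1$ the prediction is $0$. For all $\theta^*\in\Theta^*$ we have $\mathcal E(0)\le G\|\theta^*\|_1\le\tau_1\Xi(\theta^*,0)$, so $\mathcal E(0)\le\omega(\tau_1)$.

Now let $t\ge\max\{2,U_*\}$ and $j=\lfloor\log_2t\rfloor$. The prediction $\hat\theta_{t-1}$ is the point $c_0$ of session $j$. Define
$$
b_K=\omega(2\lambda_K),\qquad b_k=\max\big\{\omega(2\lambda_k),\ 2^{-k/2}b_{k+1},\ G2^{-j^2}\big\}\quad(0\le k<K).
$$
We show by downward induction that
$$
c_k\text{ is }(2^k\lambda,\ b_k/2)\text{-stationary for }\Psi_k. \tag{$\mathcal H_k$}
$$
Since $2^k\lambda\le\lambda_k$, Lemma 3.1 shows that $(\mathcal H_k)$ implies $\mathcal E(c_k)\le b_k$.

*Initialization.* The risk is $G$-Lipschitz and $2\lambda_K\ge G$. Therefore $c_K=0$ minimizes $\Psi_K$, and $(\mathcal H_K)$ holds.

*Induction step.* Let $k<K$ and assume $(\mathcal H_{k+1})$. Then $c_{k+1}$ is also $(0,b_{k+1})$-stationary for $F$. Because
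$$
\Psi_k=\tfrac14\Psi_{k+1}+\tfrac34F,
$$
the point $c_{k+1}$ is $(2^k\lambda/2,\ b_{k+1})$-stationary for $\Psi_k$.

We apply Lemma 2.2 with $\sigma=\sigma_k$, $\delta=2^k\lambda/4$, $\rho=\rho_k$ and $b=b_{k+1}$. We have $\sigma-\delta=2^k\lambda/2$ and $\delta\ge4\rho_k$, so it remains to check the largest radius. By (3), together with $2\lambda_K<4G$ and $U_*\le t<2^{j+1}$, all the $b_l$ are at most $24G2^j$. Hence
$$
\frac{4b_{k+1}}{\delta}\le\frac{384\,G2^j}{\lambda}\le\frac{384}{2^{12}}\,2^j\sqrt N\le4^j=r_{\max}.
$$
The lemma shows that $c_k$ is stationary for $\Psi_k$ with slope $\sigma_k+2\rho_k\le2^k\lambda$ and with slack
$$
\max\Big\{\frac{8\rho_k}{\delta}\,b_{k+1},\ \rho_k2^{-j^2}\Big\}\le\frac12\max\big\{2^{-k/2}b_{k+1},\ G2^{-j^2}\big\}\le\frac{b_k}2.
$$
This proves $(\mathcal H_k)$.

*Conclusion.* Unrolling the definition of $b_0$ gives
$$
\mathcal E(c_0)\le b_0\le\max_{0\le k\le K}2^{-k(k-1)/4}\,\omega(2\cdot4^k\lambda)+G2^{-j^2}.
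$$
Finally, $N>t/4$ and $a\le a_t$, so $2\lambda\le\tau_t$. The theorem follows because $\omega$ is nondecreasing. $\square$

### B.3. Proof of Proposition 3.5

*The instances.* Fix $s$ disjoint blocks of $m$ coordinates. Consider the $m^s$ binary vectors that have exactly one 1 in each block and vanish elsewhere. Each has inner product larger than $s/2$ with at most $2^sm^{s/2}$ of them. A greedy selection therefore gives a set $\mathcal V$ with $v^\top w\le s/2$ for distinct $v,w\in\mathcal V$, and
$$
|\mathcal V|\ge(m/4)^{s/2}\ge m^{s/3}\ge4.
$$

Let $r=2\varepsilon/(\kappa s)$, so that $r\mathcal V\subset\mathcal B_1$ and
$$
\kappa rs/2=\varepsilon,\qquad8\mu sr^2=\varepsilon^\beta. \tag{9}
$$
Let $D(\theta)$ be the Euclidean distance from $\theta$ to the convex hull of $r\mathcal V$. Define the convex losses
$$
\ell_t(\theta)=\kappa\sqrt s\,D(\theta)+\big(4\mu D(\theta)^2\big)^{1/\beta}-\tfrac G2Z_t^\top\theta.
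$$
Under the law indexed by $v\in\mathcal V$, the vector $Z_t\in\{-1,1\}^d$ has independent coordinates and mean $(2\kappa/G)v$.

*Assumption (A1).* On $\mathcal B_1$ we have $D\le2$. Let $p=1/\beta$, and note that $4p\le5^p$. The subgradients have sup-norm at most
$$
\kappa\sqrt s+p(16\mu)^p+\frac G2\le\frac G4+\frac{(80\mu)^p}{4}+\frac G2\le G.
$$

*Assumption (A3).* Write the projection of $\theta$ on the convex hull as $\theta'=r\sum_{w\in\mathcal V}\pi_ww$, for a probability vector $\pi$. We have $v^\top(\theta-\theta')\le\sqrt s\,D(\theta)$ and $v^\top(rv-\theta')\ge(1-\pi_v)rs/2$. So the risk $F_v$ satisfies
$$
F_v(\theta)-F_v(rv)\ge\big(4\mu D(\theta)^2\big)^{1/\beta}+\varepsilon(1-\pi_v). \tag{10}
$$
Moreover, $\|\theta-rv\|_2\le D(\theta)+(1-\pi_v)r\sqrt{2s}$. With (9), (10) and $\beta<2$, this gives
$$
\mu\|\theta-rv\|_2^2\le\max\big\{4\mu D(\theta)^2,\ \varepsilon^\beta(1-\pi_v)^2\big\}\le\big(F_v(\theta)-F_v(rv)\big)^\beta.
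$$
Thus $rv$ is the unique optimum and (A3) holds. Since $d_q=sr^q$, identity (6) follows from (9).

*Testing.* By (10), an excess risk below $\varepsilon/2$ forces $\pi_v>1/2$. A given point can achieve this for at most one $v$, so any estimator defines a decoder of $v$.

Under each law, the Kullback–Leibler divergence of $(Z_1,\dots,Z_T)$ from the uniform distribution is at most
$$
Ts\,(2\kappa/G)^2=\frac{s\ln m}{12}\le\frac14\ln|\mathcal V|.
$$
This also bounds the mutual information when $v$ is uniform on $\mathcal V$. By Fano's inequality, the average probability of a decoding error is at least $1-\frac14-\frac{\ln2}{\ln|\mathcal V|}\ge\frac14$. $\square$

### B.4. Proof of Proposition 3.6

*The instances.* Let $m=d-1$, so that $3\sqrt T\le m\le4\sqrt T$. Write $\theta=(z,y)\in\mathbb R\times\mathbb R^m$, and set $w=\mathbf 1^\top y$ and $y^\perp=y-(w/m)\mathbf 1$. Define
$$
\ell_t(\theta)=\frac2m\Big((w-z)^2+\frac1{16}\Big)+3\Big(|z|-\frac14\Big)_+^2+\|y^\perp\|_2^2-Z_t(w-z),
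$$
where $Z_t\in\{-1,1\}$ has mean $\pm1/m$ under the law $\mathbb P_\pm$. These losses are convex. On $\mathcal B_1$ we have $|w-z|\le1$ and $\|y^\perp\|_2\le1$, so every partial derivative is at most $8$ in absolute value. The two risks are
$$
F_\pm(\theta)=\frac2m\Big(w-z\mp\frac14\Big)^2+3\Big(|z|-\frac14\Big)_+^2+\|y^\perp\|_2^2.
$$
Their minimum is $0$, attained on the segment $\{(z,(z\pm\frac14)\mathbf 1/m):|z|\le\frac14\}\subset\mathcal B_1$. This segment contains the 1-sparse point $(\mp\frac14,0)$.

*Assumption (A3).* Given $\theta$, let $z'$ be the projection of $z$ on $[-\frac14,\frac14]$, and let $\theta^*$ be the optimum with first coordinate $z'$. By $(a+b)^2\le2a^2+2b^2$,
$$
\|\theta-\theta^*\|_2^2=(z-z')^2+\frac1m\Big(w-z'\mp\frac14\Big)^2+\|y^\perp\|_2^2\le F_\pm(\theta).
$$

*Testing.* We have $F_++F_-\ge1/(4m)$ everywhere, so the two events $\{F_\pm(\hat\theta)<1/(8m)\}$ are disjoint. Each law of $(Z_1,\dots,Z_T)$ has divergence at most $T/m^2$ from the uniform one. By Pinsker's inequality, the two laws are within total variation distance $\sqrt{2T}/m<1/2$. Under one of them, the excess risk is therefore at least $1/(8m)\ge1/(32\sqrt T)$ with probability at least $1/4$. $\square$
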